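# Load Balancing in the Bulletin Board Model via a Single Moment Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg, Piliouras and Tardos studied $n$ players who repeatedly choose among $n$ machines by running the Hedge algorithm on publicly posted delays. Their main theorem says that at any given time, with an exponential tail bound, every machine is chosen with probability $O(1/n)$. The expected makespan is therefore within a factor $O(\log n)$ of the optimum.

We give a short, self-contained proof of this theorem. It has one lemma, which bounds a moment of the ratios between the machines' probabilities by induction on time. The proof needs no smoothness of the cost functions and allows larger learning rates. It also gives the tight makespan ratio $O(\log n/\log\log n)$.

**Keywords:** Learning Theory, Load Balancing, Multiplicative Weights, Price of Anarchy

## 1. INTRODUCTION

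When selfish users share a system over a long period, it is natural to model them as learners and to ask how well the system performs while they learn. The no-regret property alone gives weak guarantees for load balancing. With $n$ jobs and $n$ identical machines, no-regret play can sustain a makespan of order $\sqrt n$ times the optimum [1]. The worst Nash equilibrium loses only a factor $\Theta(\log n/\log\log n)$ [3, 7].

Kleinberg, Piliouras and Tardos [6] showed that Hedge [4] does much better than an arbitrary no-regret algorithm. They worked in the *bulletin board model*, where the delay of every machine is announced after each round. All players then hold the same mixed strategy, and the task is to show that it never concentrates on a few machines.

Their proof tracks the KL-divergence between this strategy and the equilibrium of an associated non-atomic game. It estimates the drift of the divergence, bounds the discrepancy between atomic and non-atomic costs, and proves a tail bound for random walks with negative drift. It then converts the result into a bound on individual probabilities. These steps take eight lemmas and an intermediate theorem. We show that all of them can be avoided.

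### Our Results and Techniques.

We prove the main theorem of [6] (Theorem 3.2 there; we use the numbering of the conference version) at all times and with explicit constants. The theorem holds for learning rates $\varepsilon\le 1/n$, where [6] assumes $\varepsilon\le 1/n^3$. We also sharpen the makespan bound (Corollary 3.3 there) by a factor of $\log\log n$.

The idea is to compare the machines with one another. If machine $e$ is more likely than machine $j$ by a large enough constant factor, then $e$ has the larger expected delay, so Hedge tends to reduce the ratio of their probabilities. We sum the $(1/\varepsilon)$-th powers of all these ratios. Hedge's normalizing factor cancels in each ratio, and the expectation of the sum obeys a linear recursive inequality that keeps it bounded at all times. Markov's inequality finishes the proof.

### Prior work.

The only earlier proof of the theorem that we know is that of [6]. Chen and Lu [2] extended the study of bulletin board dynamics to mirror descent in non-atomic congestion games, and treated atomic games with bandit algorithms that work in episodes. Like [6], they rely on the convex potential of the non-atomic game.

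Bounding an exponential moment through a linear drift inequality is a classical method; see Hajek [5]. The closest precedent for our potential is the hyperbolic cosine potential of Peres, Talwar and Wieder [9] for balanced allocations, whose analysis was refined by Los and Sauerwald [8]. That potential is the sum of two exponential sums, one for overloaded bins and one for underloaded bins. Ours is the product of the corresponding two sums, with cumulative delays in place of loads.

The drift theorems of [8, 9] assume a bias toward lighter bins according to their rank. Here a machine with larger cumulative delay may still accumulate delay faster, and we do not use those theorems.

## 2. PRELIMINARIES

Logarithms are natural. We use three standard inequalities.

First, for $u,v\in[0,1]$,
$$\exp(v-u)\le 1+2v-u/2. \tag{1}$$
Indeed, $\exp(v)\le 1+2v$ and $\exp(-u)\le 1-u/2$ hold at both endpoints of $[0,1]$, and hence on the whole interval by convexity. Multiply them and drop the term $-uv$.

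Second, for $k\ge1$ the convex function $x^k$ lies above its tangents. So for $r,K>0$,
$$k\,r^{k-1}(K-r)\le K^k-r^k. \tag{2}$$

Third, let $(p_1,\dots,p_n)$ be a probability vector, and let $y_i$ be a non-decreasing function of $p_i$. Then
$$\sum_i p_iy_i\ge\frac1n\sum_i y_i. \tag{3}$$
This is Chebyshev's sum inequality, obtained by expanding $\sum_{i,j}(p_i-p_j)(y_i-y_j)\ge0$.

## 3. SYSTEM ANALYSIS

Sections 3.1 and 3.2 recall the model. Section 3.3 contains the whole proof. Section 3.4 extends it to learning rates that decrease over time.

### 3.1 The game and its social cost

There are $n$ players, each of weight $1/n$, and $n$ parallel edges (machines). In each period $t=1,2,\dots$ every player picks an edge. The load $f_t(e)$ is the fraction of players who pick $e$, and the cost of $e$ is $c_e[t]=c_e(f_t(e))$. Our only assumption on the cost functions is that, for some constant $A\in(0,1]$,
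$$Ax\le c_e(x)\le x\qquad\text{for all edges } e \text{ and all } x\in[0,1]. \tag{4}$$

The assumptions of [6] include $c_e(0)=0$, $c_e(1)\le1$, $c_e'\ge A$ and $c_e''\ge0$. These imply (4): integration gives the lower bound, and convexity gives $c_e(x)\le x\,c_e(1)\le x$. Throughout, we put
$$K=4/A.$$

The social cost is the makespan $\max_e c_e[t]$. By (4), its optimal value lies between $A/n$ and $1/n$.

### 3.2 Hedge with a bulletin board

Fix a learning rate $\varepsilon\in(0,1]$ and write $c_e[1:t]=\sum_{s=1}^t c_e[s]$. In period $t$ the players draw their edges independently from the distribution
$$P(e,t)=\frac{\exp(-\varepsilon\, c_e[1:t-1])}{\sum_j\exp(-\varepsilon\, c_j[1:t-1])}. \tag{5}$$
In particular, $P(\cdot,1)$ is uniform.

Let $\mathbf E_t$ denote expectation conditioned on the play before period $t$. Since $\mathbf E_t f_t(e)=P(e,t)$, assumption (4) gives
$$A\,P(e,t)\le \mathbf E_t\,c_e[t]\le P(e,t). \tag{6}$$
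There are finitely many histories of any given length, so all expectations below are finite.

### 3.3 Main theorem

**Theorem 3.1.** *For all $t\ge1$ and $\lambda>0$,*
$$\Pr\Big(\max_e P(e,t)\ge\frac{\lambda}{n}\Big)\le n^2\Big(\frac K\lambda\Big)^{1/\varepsilon}. \tag{7}$$
*In particular, if $\varepsilon\le1/n$, then for all $t\ge1$ and all $\beta\ge16/A$ we have $\max_eP(e,t)<2\beta/n$ with probability at least $1-\exp(-2\beta)$.*

The second statement gives Theorem 3.2 of [6], with $\alpha=2$ and $\beta_0=16/A$.

**Corollary 3.2.** *Let $n\ge3$ and $\varepsilon\le1/\log n$. For every $c_1>0$ there is a constant $c_2$, depending only on $A$ and $c_1$, such that for each $t$, with probability at least $1-n^{-c_1}$,*
$$\max_e c_e[t]\le\frac{c_2\log n}{n\log\log n}.$$
*In every period, the expected makespan is $O(\log n/\log\log n)$ times the optimum.*

Both results come from a bound on the potential
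$$\Phi(t)=\sum_{e,j}\left(\frac{P(e,t)}{P(j,t)}\right)^{k},\qquad k=1/\varepsilon\ge1,$$
where the sum runs over all $n^2$ ordered pairs of edges.

**Lemma 3.3.** *For all $t\ge1$, we have $\mathbf E\,\Phi(t)\le n^2K^k$.*

*Proof.* Fix $t$, and write $p_e=P(e,t)$ and $r_{ej}=p_e/p_j$. By (5), passing to period $t+1$ multiplies the term $r_{ej}^k$ by $\exp(c_j[t]-c_e[t])$. Therefore
$$
\begin{aligned}
\mathbf E_t\,\Phi(t+1)-\Phi(t)
&\le\sum_{e,j} r_{ej}^k\Big(2p_j-\frac A2\,p_e\Big) &&\text{by (1) and (6)}\\
&=\frac A2\sum_{e,j}p_e\,r_{ej}^{k-1}\,(K-r_{ej}) &&\text{since } r_{ej}\,p_j=p_e\\
&\le\frac A{2k}\sum_{e,j}p_e\,\big(K^k-r_{ej}^k\big) &&\text{by (2)}\\
&\le\frac A{2k}\Big(nK^k-\frac{\Phi(t)}n\Big) &&\text{by (3), for each fixed } j.
\end{aligned}
$$
Put $\delta=A/(2kn)$, which lies in $(0,1)$. Taking expectations gives
$$\mathbf E\,\Phi(t+1)\le(1-\delta)\,\mathbf E\,\Phi(t)+\delta\,n^2K^k. \tag{8}$$
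Since $\Phi(1)=n^2\le n^2K^k$, the lemma follows by induction. $\square$

*Proof of Theorem 3.1.* Some edge $j$ always has $P(j,t)\le1/n$. Hence $\max_eP(e,t)\ge\lambda/n$ implies $\Phi(t)\ge\lambda^k$. Lemma 3.3 and Markov's inequality give (7).

Now let $\varepsilon\le1/n$ and $\beta\ge16/A=4K$. If $2\beta>n$, then $\max_eP(e,t)\le1<2\beta/n$ always holds. Otherwise, (7) with $\lambda=2\beta\ge8K$ bounds the failure probability by
$$n^2\,8^{-n}\le\exp(-n)\le\exp(-2\beta),$$
where we used $n^2\le\exp(n)$ and $\exp(2)<8$. $\square$

The corollary now follows from the usual balls-into-bins estimate.

*Proof of Corollary 3.2.* Put $\lambda=K\exp(c_1+3)$. By (7), we have $\max_eP(e,t)<\lambda/n$ except with probability at most $n^{-c_1-1}$. Condition on any history for which this bound holds. The probability that some edge receives at least $m$ players in period $t$ is then at most
$$n\binom nm\Big(\frac\lambda n\Big)^m\le \frac{n\lambda^m}{m!}\le n\Big(\frac{3\lambda}m\Big)^m .$$

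Take $m=\lceil(c_1+3)\log n/\log\log n\rceil$. Then $m\log(m/(3\lambda))=(c_1+3+o(1))\log n$, so the last bound is at most $n^{-c_1-1}$ for all $n\ge n_0$, where $n_0$ depends only on $A$ and $c_1$. For these $n$, with probability at least $1-2n^{-c_1-1}\ge1-n^{-c_1}$, every load is at most $(m-1)/n$. By (4), so is every cost. Since the makespan never exceeds $1$, the constant $c_2=\max\{c_1+3,\,n_0\}$ works for all $n\ge3$.

For the expectation, take $c_1=1$. The failure event contributes at most $1/n$, and the optimum is at least $A/n$. $\square$

The order of the bound in Corollary 3.2 cannot be improved. In period $1$ the players choose uniformly, so the busiest edge receives $\Theta(\log n/\log\log n)$ players with probability tending to one [10].

*Remark.* We neither use nor reprove the intermediate estimate of [6] (Theorem 3.4 there). It says that the KL-divergence between the non-atomic equilibrium and $P(\cdot,t)$ is $O(1/n)$, with an exponential tail. With constants independent of $n$, such an estimate can hold in general only after an initial phase. For example, let half the edges have cost $x$ and half have cost $x/2$. The equilibrium loads are $2/(3n)$ and $4/(3n)$, so the divergence at $t=1$ is $\frac13\log\frac23+\frac23\log\frac43>0.05$ for every even $n$. By contrast, $\Phi$ starts at its minimum, so early periods need no separate treatment.

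### 3.4 Decreasing learning rates

As noted in [6], the average regret of Hedge tends to zero when the learning rate decreases suitably with time. The same proof covers this case.

**Proposition 3.4.** *Let $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$ be a fixed sequence, and define $P(\cdot,t)$ by (5) with $\varepsilon_t$ in place of $\varepsilon$. Then Theorem 3.1 and Corollary 3.2 hold with $\varepsilon=\varepsilon_1$.*

*Proof.* Keep $k=1/\varepsilon_1$ in the definition of $\Phi$. It suffices to prove Lemma 3.3. We pass from period $t$ to period $t+1$ in two stages.

First add the costs of period $t$, leaving the rate at $\varepsilon_t$. This multiplies $r_{ej}^k$ by $\exp(\theta c_j[t]-\theta c_e[t])$, where $\theta=k\varepsilon_t\in(0,1]$. The calculation in Lemma 3.3 applies with each of its four right-hand sides multiplied by $\theta$. The potential after this stage therefore satisfies (8) with $\theta\delta$ in place of $\delta$.

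Then lower the rate to $\varepsilon_{t+1}$. Pairing $(e,j)$ with $(j,e)$ shows that the potential at rate $\eta>0$ equals
$$\sum_{e,j}\cosh\big(k\eta\,(c_j[1:t]-c_e[1:t])\big),$$
which is non-decreasing in $\eta$. So the second stage cannot increase the potential, and the induction goes through. $\square$

## 4. SUMMARY

The guarantee of Kleinberg, Piliouras and Tardos follows from one feature of the system: the expected cost of an edge is within constant factors of the probability of choosing it. This suffices to bound a high moment of all the probability ratios at every time. As a result, the makespan ratio of Hedge in the bulletin board model has the same order as that of the worst Nash equilibrium on identical machines. It would be interesting to find a similar argument for congestion games whose strategies are overlapping paths.
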